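\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Symbolic transfer entropy rate obeys a Pesin-type formula for nondegenerate observables of mixing hyperbolic SRB diffeomorphisms and expanding maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Symbolic transfer entropy} infers the direction of a coupling from the orderings of observed values. Its rate is known to equal the transfer entropy rate for finite-alphabet ergodic Markov and hidden Markov processes. Here we determine the rate for noise-free chaotic systems. We treat $C^2$ diffeomorphisms with a mixing hyperbolic SRB measure, and $C^2$ maps with an exact absolutely continuous measure whose Lyapunov exponents are all positive. For two observables satisfying three nondegeneracy conditions, the rate exists and is given by the volumes of cells of a Poisson hyperplane process on the unstable space. The conditions hold for almost every pair of observables of expanding maps, mixing Axiom A attractors and Benedicks--Carleson H\'enon attractors. We then consider expanding driver--response systems in which each signal observes, to first order, all the variables that influence it. The rate from the response to the driver is always positive. The inferred direction is nevertheless correct at weak coupling. In an explicit family it is completely reversed as the coupling tends to infinity.
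\end{abstract}

\section{\label{sec1}Introduction}
Schreiber's \textit{transfer entropy} \cite{Schreiber} measures how much the past of one signal improves the prediction of another. Staniek and Lehnertz \cite{SL} replaced the values of the signals by their ordinal patterns \cite{BP} and obtained the \textit{symbolic transfer entropy}. Kugiumtzis \cite{Kug} proposed a variant, the \textit{transfer entropy on rank vectors}. In practice one computes the quantity in both directions and takes the larger value to indicate the driver. Coupled chaotic systems are the usual test of this procedure.

For a single chaotic signal, ordinal patterns have a theoretical basis. The permutation entropy rate of a piecewise monotone interval map is its Kolmogorov--Sinai entropy \cite{BKP}; see \cite{KS,UK} for general systems and for conditional entropies. For two signals, Haruna and Nakajima \cite{HN} proved that the \textit{symbolic transfer entropy rate} equals the transfer entropy rate for finite-alphabet stationary ergodic Markov processes. They later extended this to hidden Markov processes \cite{HNhmm}. We know of no earlier result on the existence or the value of this rate for smooth chaotic systems. The ordinary transfer entropy is a poor guide there, since it vanishes whenever the past of the target determines its next value; see also \cite{BB}.

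In this paper we find the rate for nondegenerate observables of two classes of $C^2$ systems: diffeomorphisms with a mixing hyperbolic SRB measure, and maps with an exact absolutely continuous measure and only positive exponents. The hyperbolicity need not be uniform, and no rate of mixing is assumed. Near the true state, two patterns of length $L$ cut out a cell of size $1/L$ in the unstable manifold. After rescaling, it converges to a cell of a Poisson hyperplane process, and each new rank cuts this cell again. The mean logarithmic loss of volume in one time step is the sum of the positive Lyapunov exponents, as in Pesin's entropy formula. Theorem \ref{thm1} shows that the symbolic transfer entropy rate is determined by the way this loss is shared between the two signals.

The formula lets us examine the inference of direction. For expanding driver--response systems that satisfy an observability condition, Theorem \ref{thm2} shows that the rate against the coupling is always positive, and that the direction is inferred correctly at weak coupling. It also gives a family in which the whole entropy of the driver is attributed to the wrong direction in the limit of strong coupling. Smirnov \cite{Smirnov} showed that the ordinary transfer entropy can be spurious when the driver is observed imperfectly. In our example the driver signal is a function of its own last value, and the effect persists for infinitely long patterns.

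Two features of \cite{HN} guide the proof. One is the idea of describing the set of states with a given ordering, which comes from the duality between values and orderings \cite{HNdual}. The other is the difficulty that rare patterns can contribute a term of order $\log L$. Poisson and extreme value laws for chaotic systems are known under quantitative mixing assumptions, for balls \cite{CC} and for values of an observable \cite{CFVY}. We need a joint law for several thin targets selected by the orbit itself. To prove it we use the declustering idea of extreme value theory \cite{OBrien} and Poisson approximation by conditional probabilities \cite{Freedman}. We also use Ruelle's counting argument \cite{Ruelle}.

Section \ref{sec2} gives the definitions and the facts we need from smooth ergodic theory. The formula is proved in Section \ref{sec3} and applied to the direction of coupling in Section \ref{sec4}. Section \ref{sec5} discusses its scope.

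\section{\label{sec2}Definitions and Preliminaries}
Logarithms are natural, $|\cdot|$ denotes length or volume when applied to a set, and $C$ is a constant that may change from line to line. Let $M\subset\RR^d$ be a compact smooth manifold, $T:M\to M$ a $C^2$ map and $\mu$ an invariant probability measure. We always assume one of the following.
\begin{itemize}
\item[(D)] $T$ is a diffeomorphism and $\mu$ is a mixing hyperbolic SRB measure. Thus no Lyapunov exponent is zero, at least one is positive, and the conditional measures on unstable manifolds are absolutely continuous.
\item[(E)] $\mu$ is absolutely continuous and exact, $\log|\det DT|$ is integrable, and all Lyapunov exponents are positive.
\end{itemize}
Let $\Omega$ be the space of orbits $\omega=(\omega_n)_{n\in\mathbb Z}$, with shift $\theta$ and with the invariant measure $\PP$ induced by $\mu$. We write $E^u(\omega)\subset T_{\omega_0}M$ for the unstable space, $u$ for its dimension, and $\mathrm{Jac}(\omega)$ for the Jacobian of $DT$ on it. The sum of the positive exponents is $\Lambda=\int\log\mathrm{Jac}\,d\PP$. Pesin's formula $h_\mu(T)=\Lambda$ holds in both cases \cite{LS,Liu}.

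Two $C^2$ functions $f,g:M\to\RR$ define processes $\X$ and $\Y$ by $X_n=f(\omega_n)$ and $Y_n=g(\omega_n)$. Let $h(\X)$ be the Kolmogorov--Sinai entropy of $\X$, that is, the supremum of the entropy rates of its quantizations by finitely many intervals.

Let $\pi_L$ and $\sigma_L$ be the permutation types of $(X_{-L},\dots,X_{-1})$ and $(Y_{-L},\dots,Y_{-1})$, and let $R_L$ be the rank of $X_0$ among $X_{-L},\dots,X_0$. As in \cite{HN}, the \textit{symbolic transfer entropy rate} from $\Y$ to $\X$ is
\[
t^*(\X|\Y)=h^*(\X)-h^*(\X|\Y),
\]
where
\[
h^*(\X)=\lim_{L\to\infty}\frac{H(\pi_L)}{L},\qquad h^*(\X|\Y)=\lim_{L\to\infty}H(R_L|\pi_L,\sigma_L),
\]
provided the limits exist. At finite length, the quantities of \cite{Kug} and \cite{SL} are, respectively,
\[
t_L^*=I(R_L;\sigma_L|\pi_L),\qquad t_L^{**}=I(R_{L-1};\sigma_L|\pi_L).
\]

We interleave the two signals by putting $Z_{2n}=X_n$ and $Z_{2n+1}=Y_n$, and call the index of $Z$ a \textit{label}. For $i\in\{-1,0,1\}$, let $O_i^L$ record all comparisons between $Z_j$ and $Z_{j'}$ with $-2L\le j'<j\le i$ and $j'\equiv j\pmod 2$. Then $O_{-1}^L$ is equivalent to $(\pi_L,\sigma_L)$, the pattern $O_0^L$ adds the rank of $X_0$, and $O_1^L$ adds the rank of $Y_0$.

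Let $\ell_j$ be the derivative of $Z_j$ along $E^u(\omega)$:
\[
\ell_{2n}=df(\omega_n)\circ DT^n|_{E^u(\omega)},\qquad \ell_{2n+1}=dg(\omega_n)\circ DT^n|_{E^u(\omega)}.
\]
For $n<0$ the inverse is taken along the orbit. We call $(f,g)$ \textit{nondegenerate} if the following hold.
\begin{itemize}
\item[(A1)] $\log\|\ell_0\|$ and $\log\|\ell_1\|$ are integrable.
\item[(A2)] There are $C_0\ge1$ and $\alpha>0$ such that, for all $n\ge1$ and $\delta>0$, the $\delta$-neighbourhoods of the \textit{tie sets} $\{f\circ T^n=f\}$ and $\{g\circ T^n=g\}$ have $\mu$-measure at most $C_0^n\delta^\alpha$.
\item[(A3)] Almost surely, the forms $\ell_j$, $j\le1$, span the dual of $E^u(\omega)$.
\end{itemize}
These conditions are assumed in all the lemmas. By (A2), ties have probability zero. By stationarity, (A3) remains true with $j\le i$ for any $i$.

We now define the limiting cells. By Lemma \ref{lem1} below, $Z_j$ has a density $\rho_j$. Given $\omega$, draw a second orbit $\omega'$ from the conditional law $\PP(\,\cdot\,|Z_j=Z_j(\omega))$ and put
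\begin{align*}
\vartheta_j(\omega)&=\Pr\{Z_{i'}(\omega')\ne Z_i(\omega)\text{ for all }i<j\text{ and all }i'\equiv i\ (\mathrm{mod}\ 2)\},\\
w_j(\omega)&=\rho_j(Z_j(\omega))\,\vartheta_j(\omega).
\end{align*}
The factor $\vartheta_j$ acts as an extremal index: it removes comparisons that repeat earlier ones. Note that $w_{j+2}=w_j\circ\theta$. Let $E_j^\pm$, $j\in\mathbb Z$, be independent exponential variables of mean one, independent of $\omega$, and put
\begin{equation}
\cC_i=\{v\in E^u(\omega): -E_j^-<w_j\ell_j(v)<E_j^+\text{ for all }j\le i\}.
\label{cell}
\end{equation}
Equivalently, take independent Poisson processes $\Pi_j$ of unit intensity on $\RR$. Then $\cC_i$ is the cell containing $0$ of the hyperplanes $\{w_j\ell_j(v)\in\Pi_j\}$, $j\le i$. See \cite{SW} for such processes.

A positive function $\kappa$ is \textit{tempered} if $\log\kappa(\theta^n\omega)=o(|n|)$ almost surely. We will use twice the following standard fact about a measure-preserving map $\theta$ and a finite measurable function $\Phi$:
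\begin{itemize}
\item[$(*)$] If $\Phi\circ\theta-\Phi$ is bounded on one side by an integrable function, then it is integrable and has mean zero.
\end{itemize}
To see this, truncate $\Phi$ at $\pm K$. The resulting difference has mean zero, and its positive and negative parts increase with $K$ to those of $\Phi\circ\theta-\Phi$.

We recall the unstable partition of \cite{LS} and \cite[Section 3.1]{LY}; for case (E) see \cite{Liu,QZ}. There is a measurable partition $\xi$ of $\Omega$, refined by $\theta^{-1}\xi$, such that almost every atom $\xi(\omega)$ is a neighbourhood of $\omega$ in its unstable manifold and carries an absolutely continuous conditional measure. It is built from a continuous family of local unstable discs over a Pesin block. In particular, there is a union $S$ of atoms, with $\PP(S)>0$, each of which lies in one of these discs. Let $\mathbb B$ be the open unit ball of $\RR^u$. The discs have parametrizations $\psi=(\psi_n):\mathbb B\to\Omega$ for which $D\psi_0$, its left inverse and its Lipschitz constant are uniformly bounded, and $\|D\psi_{-n}\|\le Ce^{-\lambda n}$ for some $\lambda>0$ and all $n\ge0$. We write $\F_n$ for the $\sigma$-field of $\theta^{-n}\xi$. It increases with $n$.

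\begin{lemma}\label{lem1}
There are a tempered function $\kappa\ge1$ and injective charts $\psi:\mathbb B\to\Omega$ with $C^1$ coordinates, depending measurably on $\xi(\omega)$ only, such that $\xi(\omega)\subset\psi(\mathbb B)$ and the following hold almost surely. Write $\omega=\psi(z)$.
\begin{itemize}
\item[(i)] $D\psi_0(z)$ is an isomorphism onto $E^u(\omega)$. For $n\ge0$, the norm of $D\psi_{-n}$, and the gradients and oscillations of $X_{-n}\circ\psi$ and $Y_{-n}\circ\psi$, are at most $\kappa(\omega)e^{-\lambda n}$ on $\mathbb B$.
\item[(ii)] Given $\F_0$, the point $z$ has a density $p$.
\item[(iii)] $\PP(X_0\in A,\ \kappa\le t\,|\F_0)\le t|A|$ for all Borel sets $A\subset\RR$ and all $t\ge1$. The same holds for $Y_0$.
\end{itemize}
\end{lemma}

\textit{Proof.} Let $\nu(\omega)=\min\{n\ge0:\theta^{-n}\omega\in S\}$. This function is $\F_0$-measurable, and $\nu(\theta^n\omega)=o(|n|)$ by the ergodic theorem. Define the chart of $\omega$ by applying $\theta^\nu$ to that of $\theta^{-\nu}\omega$. Then (i) and (ii) hold with $\kappa=C^{1+\nu}$. For large $C$, this also bounds the Lipschitz constant of $\nabla\phi$, where $\phi=X_0\circ\psi$.

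We may enlarge $\kappa$ so that it dominates $1/|\nabla\phi(z)|$ and $p(z)$, and keep it tempered. Indeed,
\[
-\log|\nabla\phi(z)|\le C+\bigl|\log\|\ell_0\|\bigr|+\sum_{k=1}^{\nu}\log^+\|(DT|_{E^u(\theta^{-k}\omega)})^{-1}\|,
\]
and the right side is $o(|n|)$ at $\theta^n\omega$ by the ergodic theorem. Next, let $\tilde p(\omega)$ be the value at $\omega$ of the conditional density with respect to Riemannian volume on the leaf. The conditional measure on an atom of $\theta^{-1}\xi$ is a normalized restriction of that on an atom of $\xi$, so $\tilde p\circ\theta\ge\tilde p/\mathrm{Jac}$. By $(*)$ and the ergodic theorem, $\tilde p$ is tempered. Finally, $p(z)\le\kappa^u\tilde p$.

If $\kappa\le t$, then $p(z)\le t$, the gradient $\nabla\phi$ is $t$-Lipschitz, and $|\partial_k\phi(z)|\ge1/(ut)$ for some $k$. Cut each chord of $\mathbb B$ in direction $k$ into at most $Ct^2$ intervals of length at most $1/(2ut^2)$. On an interval containing such a point $z$, the function $\phi$ is monotone and $|\partial_k\phi|\ge1/(2ut)$. The preimage of $A$ in this interval has length at most $2ut|A|$. Hence the probability in (iii) is at most $Ct^4|A|$. Treat $Y_0$ in the same way and replace $\kappa$ by $C\kappa^4$. \eop

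When convenient, we identify $E^u(\omega)$ with $\RR^u$ by $D\psi_0(z)$, so that $\ell_j=d(Z_j\circ\psi)(z)$. This does not affect ratios of volumes.

\begin{lemma}\label{lem2}
On an extension of the probability space there are orbits $\omega^{(n)}$ with law $\PP$ such that $\omega^{(n)}$ is independent of $\F_{-n}$ and, for every $k$, $n|\omega_k-\omega_k^{(n)}|\to0$ in probability.
\end{lemma}

\textit{Proof.} In case (E), let $\eta$ be the partition according to the value of $\omega_0$. In case (D), let $\eta$ be the partition into pieces of stable manifolds obtained by applying the construction of $\xi$ to $T^{-1}$. The diameters of the forward images of almost every atom then decay exponentially. The $\sigma$-fields $\mathcal G_m$ of $\theta^{-m}\eta$ decrease to the trivial $\sigma$-field. In case (E) this is exactness. In case (D) their intersection is the Pinsker $\sigma$-field \cite{LY}, which is trivial because a mixing hyperbolic SRB measure is Bernoulli \cite{Led}.

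On $\mathcal G_0$, almost all the measures $\PP(\cdot|\F_0)$ are absolutely continuous with respect to one $\sigma$-finite measure. In case (E) it is the volume. In case (D), cover almost all of $M$ by countably many Pesin rectangles. The stable holonomies in each rectangle are absolutely continuous \cite{PS}, and, up to a null set, each local stable leaf meets only countably many atoms of $\eta$. So we can use the volume on one transversal in each rectangle, times counting measure. Since the measures $\PP(\cdot|\F_0)$ average to $\PP$, almost all of them are absolutely continuous with respect to $\PP$ on $\mathcal G_0$.

By the reverse martingale theorem, their densities on $\mathcal G_m$ tend to $1$ in $L^1$. Thus the mean total variation distance between $\PP(\cdot|\F_{-n})$ and $\PP$ on $\mathcal G_{-\lfloor n/2\rfloor}$ tends to zero. A maximal coupling, conditional on $\F_{-n}$, gives an orbit $\omega^{(n)}$ with conditional law $\PP$. With probability tending to one, it lies in the same atom of $\eta$ as $\omega$ at time $-\lfloor n/2\rfloor$. The two orbits are then equal, or exponentially close, at time $k$. \eop

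\begin{lemma}\label{lem3}
For $1\le r\le N$, $t\ge1$ and $\delta,K>0$,
\begin{gather}
\PP\Bigl(\kappa\le t,\ \min_{r\le n\le N}|X_{-n}-X_0|\le\delta\Bigr)\le2t(N-r+1)\delta+Ct^2e^{-\lambda r},\label{near}\\
\lim_{\epsilon\to0}\limsup_{L\to\infty}\PP\Bigl(\min_{1\le n\le\epsilon L}|X_{-n}-X_0|\le K/L\Bigr)=0.\label{recent}
\end{gather}
The same holds for $\Y$. Moreover, almost surely,
\begin{equation}
\sum_{j\le1}\rho_j(Z_j)\|\ell_j\|<\infty.\label{summable}
\end{equation}
\end{lemma}

\textit{Proof.} The variable $X_{-n}(\psi(0))$ is $\F_0$-measurable and lies within $\kappa e^{-\lambda n}$ of $X_{-n}$. Apply Lemma \ref{lem1}(iii) to the intervals of radius $\delta+te^{-\lambda n}$ around these points to get (\ref{near}). For (\ref{recent}), use the absence of ties when $n<r$ and use (\ref{near}) when $n\ge r$. Then let $L\to\infty$, $\epsilon\to0$, $r\to\infty$ and $t\to\infty$, in this order.

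Since $|\{\rho_0>t^2\}|\le t^{-2}$, we have $\PP(\rho_0(X_0)>t^2,\ \kappa\le t)\le1/t$. The Borel--Cantelli lemma and temperedness give $\rho_0(X_{-k})\le e^{\lambda k/2}$ for all large $k$, and likewise for $\Y$. Now (\ref{summable}) follows from Lemma \ref{lem1}(i). \eop

\section{\label{sec3}Main Result}

\begin{theorem}\label{thm1}
Let $(T,\mu)$ satisfy (D) or (E), and let $(f,g)$ be nondegenerate. Then the cells $\cC_i$ are almost surely bounded neighbourhoods of $0$, the rate $t^*(\X|\Y)$ exists, and
\begin{equation}
t^*(\X|\Y)=\lim_{L\to\infty}t_L^*=\lim_{L\to\infty}t_L^{**}=h(\X)-\EE\log\frac{|\cC_{-1}|}{|\cC_0|}.
\label{main}
\end{equation}
If the forms $\ell_0,\ell_{-2},\ell_{-4},\dots$ of $\X$ alone span the dual of $E^u$ almost surely, then $h(\X)=\Lambda$ and
\begin{equation}
t^*(\X|\Y)=\EE\log\frac{|\cC_0|}{|\cC_1|}.
\label{main2}
\end{equation}
In particular, if $u=1$, then
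\begin{equation}
t^*(\X|\Y)=\int\log\left(1+\frac{w_1\|\ell_1\|}{\sum_{j\le0}w_j\|\ell_j\|}\right)d\PP.
\label{main3}
\end{equation}
\end{theorem}

The next proposition, proved at the end of this section, shows that the hypotheses are typical for the standard examples.

\begin{proposition}\label{pro1}
Suppose that $(T,\mu)$ satisfies (D) or (E) and that, for some $C_1,a>0$,
\begin{equation}
\mu\{x:|T^nx-x|\le\delta\}\le C_1^n\delta^a\qquad(n\ge1,\ \delta>0).
\label{returns}
\end{equation}
Then any pair of $C^2$ functions becomes nondegenerate after adding Lebesgue-almost any pair of polynomials of degree at most $2u$ on $\RR^d$. This applies to $C^2$ expanding maps of connected manifolds, mixing Axiom A attractors with $u\ge1$, and Benedicks--Carleson H\'enon attractors.
\end{proposition}

The proof of Theorem \ref{thm1} has three parts. Lemmas \ref{lem4}--\ref{lem6} identify the limiting cells. Lemma \ref{lem7} deduces lower bounds for the conditional entropies of the two new ranks, and these bounds add up to $\Lambda$. Lemmas \ref{lem8} and \ref{lem9} show that the sum of the two entropies tends to $\Lambda$, so both bounds are attained.

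Fix a finite set $J$ of labels $j\le1$. For $j\in J$, let $V_j\subset\RR^u$ be a finite set containing $0$, with $V_j\supset V_i$ when $j<i$. These sets may depend measurably on $\omega$. Put
\[
K_j=\ell_j(\mathrm{conv}\,V_j),\qquad I_j=Z_j(\omega)+K_j/L,\qquad \tau_J=\sum_{j\in J}\rho_j(Z_j)\,\vartheta_j^J\,|K_j|,
\]
where $\vartheta_j^J$ is defined like $\vartheta_j$ with the earlier label restricted to $J$. For a second orbit $\omega'$, let $Z'_{j,n}$ be $X_n(\omega')$ if $j$ is even and $Y_n(\omega')$ if $j$ is odd. We call $(j,n)\in J\times\mathbb Z$ a \textit{hit} at time $n$ if $Z'_{j,n}\in I_j$.

\begin{lemma}\label{lem4}
For almost every $\omega$, every choice of the $V_j$ and every $s\in(0,1]$,
\[
\lim_{L\to\infty}\PP\{\omega':\text{there is no hit at times }1\le n\le sL\}=e^{-s\tau_J(\omega)}.
\]
\end{lemma}

\textit{Proof.} \textit{Step 1: decomposition into curves.} Fix $i\in J$. In each chart for $\omega'$, split the set where $Z'_{i,0}$ has nonzero gradient into countably many pieces, each contained in a rational box on which one partial derivative does not vanish. By (A1), the pieces carry all the mass. Parametrize the segments of each box in the corresponding direction by the value of $Z'_{i,0}$. This gives a family $\Gamma$ of curves $\gamma$ in $\Omega$, with $C^1$ coordinates and defined on open intervals, such that $Z'_{i,0}(\gamma(x))=x$. By Fubini's theorem,
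\[
\PP=\int_\Gamma\int_\RR\delta_{\gamma(x)}\,q(\gamma,x)\,dx\,d\gamma
\]
for a $\sigma$-finite measure $d\gamma$ and a density $q\ge0$. Conditioning on $\F_0$ amounts to integrating over the curves of one atom. The law $\PP(\cdot|Z'_{i,0}=x)$ is the image of $q(\gamma,x)\,d\gamma/\rho_i(x)$ under $\gamma\mapsto\gamma(x)$.

Write $c_j=Z_j(\omega)$, and put
\[
B_r=\{\omega':\kappa(\theta^n\omega')>e^{\lambda n/8}\text{ for some }n>r\}.
\]
These events decrease to a null set. For almost every $\omega$ and each $i\in J$, the following hold.
\begin{itemize}
\item[(a)] The number $c_i$ is a Lebesgue point of $x\mapsto q(\cdot,x)\in L^1(\Gamma)$ and of each function $\rho_i(x)\PP(B_r|Z'_{i,0}=x)$. The law $\PP(\cdot|Z'_{i,0}=c_i)$ gives no mass to $\bigcap_rB_r$ or to orbits with ties.
\item[(b)] For almost every $\gamma$ defined at $c_i$, and all $(j,n)$, the function $\chi(x)=Z'_{j,n}(\gamma(x))$ has this property: if $\chi(c_i)=c_j$, then $\ell_j=\chi'(c_i)\ell_i$.
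\end{itemize}
Statement (a) holds because $c_i$ has density $\rho_i$. For (b), fix $\gamma$ and the chart $\psi$ of $\omega$. The $C^1$ function $\chi\circ Z_i\circ\psi-Z_j\circ\psi$ has zero gradient at Lebesgue-almost every point of its zero set. Lemma \ref{lem1}(ii) and Fubini's theorem give (b).

Fix such an $\omega$. In the rest of the proof, probabilities refer to $\omega'$, and constants may depend on $\omega$ and the $V_j$. By (a), $\PP(|Z'_{i,0}-c_i|\le\delta)\le C\delta$ for all $\delta>0$. If $\mathsf H_n$ is the event that there is a hit at time $n$, then (a) also gives
\begin{equation}
\lim_{r\to\infty}\limsup_{L\to\infty}L\,\PP(\mathsf H_0\cap B_r)=0.
\label{bad}
\end{equation}

\textit{Step 2: one hit from each cluster.} Fix $r$. Call a hit $(i,n)$ \textit{primary} if there is no lexicographically smaller hit $(j,n')$ with $|n'-n|\le r$. Distinct primary hits are more than $r$ apart in time. Let $A_n$ be the event that there is a primary hit at time $n$.

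For $y$ in the interior of $K_i$, the orbit $\gamma(c_i+y/L)$ has the hit $(i,0)$, and on this orbit
\[
Z'_{j,n}=\chi(c_i)+y\chi'(c_i)/L+o(1/L).
\]
Let $(j,n)$ be lexicographically smaller than $(i,0)$. If $\chi(c_i)\ne c_j$, then $(j,n)$ is not a hit for large $L$. This is always the case when $j=i$, since there are no ties. If $\chi(c_i)=c_j$, then (b) and $\ell_j\ne0$ show that $y\chi'(c_i)$ is an interior point of $\ell_j(\mathrm{conv}\,V_i)\subset K_j$. So $(j,n)$ is a hit for large $L$.

Thus, for large $L$, the hit $(i,0)$ is primary exactly when $\gamma(c_i)$ has no coincidence $Z'_{j,n}=c_j$ with $j<i$ and $|n|\le r$. This conclusion survives changes of size $o(1/L)$ in the values. By (a) and dominated convergence,
\begin{equation}
L\,\PP(A_0|\F_0)\to\varphi_r\ \text{ in }L^1,\qquad \tau^{(r)}:=\EE\varphi_r\downarrow\tau_J\quad(r\to\infty),
\label{intensity}
\end{equation}
for some integrable functions $\varphi_r$.

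Put $b=\lceil2\lambda^{-1}\log L\rceil$ and $\hat A_n=\{\PP(A_n|\F_{n+b})=1\}$. Then $\hat A_n\subset A_n$ almost surely. Outside $B_{b-1}$, the values at times $|n|\le r$ oscillate by at most $e^{\lambda b/8-\lambda(b-r)}=o(1/L)$ on the atom of $\F_b$. The stability just noted, together with (\ref{bad}), gives $L\,\PP(A_0\setminus\hat A_0)\to0$. So (\ref{intensity}) also holds for $\hat A_0$.

\textit{Step 3: hits at intermediate distances.} Let $r<n\le b$. On $\mathsf H_0\setminus B_r$, there is $j\in J$ such that $|Z'_{j,0}-c_j|\le C/L+e^{-7\lambda n/8}$ on the whole atom of $\F_n$. This last event is $\F_n$-measurable and has probability at most $C(1/L+e^{-7\lambda n/8})$. Lemma \ref{lem1}(iii), applied at time $n$, gives
\[
L\,\PP\bigl((\mathsf H_0\cap\mathsf H_n)\setminus B_r\bigr)\le C\bigl(e^{\lambda n/8}/L+e^{-3\lambda n/4}\bigr).
\]
Summing over $n$ and using (\ref{bad}), we find that
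\[
\epsilon_r:=\limsup_{L\to\infty}L\,\PP\Bigl(\mathsf H_0\cap\bigcup_{r<n\le b}\mathsf H_n\Bigr)\longrightarrow0\qquad(r\to\infty).
\]

\textit{Step 4: the exponential law.} Let $U_n$ be the event that none of $\hat A_1,\dots,\hat A_n$ occurs, with $U_n=\Omega$ for $n\le0$. For $N\le L$,
\[
1-\PP(U_N)=\sum_{n=1}^N\PP(U_{n-1}\cap\hat A_n).
\]
Replace $U_{n-1}$ by $U_{n-b}\in\F_n$. The total error is at most the expected number of primary hits in $[1,N]$ that are followed by another within time $b$. This is at most $\epsilon_r+o(1)$. By (\ref{intensity}), the new sum equals
\[
\frac1L\sum_{n=1}^N\EE\bigl[1_{U_{n-b}}\,\varphi_r\circ\theta^n\bigr]+o(1).
\]
The set of $n$ for which $U_{n-b}$ occurs is an initial segment, and the ergodic theorem gives
\[
\EE\max_{m\le L}\Bigl|\sum_{n=1}^m(\varphi_r\circ\theta^n-\tau^{(r)})\Bigr|=o(L).
\]
Therefore, uniformly in $N\le L$,
\[
\Bigl|1-\PP(U_N)-\frac{\tau^{(r)}}L\sum_{n=1}^N\PP(U_{n-1})\Bigr|\le\epsilon_r+o(1).
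\]
Gronwall's inequality gives $|\PP(U_N)-e^{-\tau^{(r)}N/L}|\le C\epsilon_r+o(1)$, with $C$ independent of $r$.

If there is a hit in $[1,N]$, the lexicographically smallest one is primary unless it is within time $r$ of an end of the interval. That exception has probability $O(r/L)$. Hence the probability of no hit is $\PP(U_N)+o(1)$. Let $r\to\infty$. \eop

As $J$ increases to $\{j\le i\}$, we have $\vartheta_j^J\downarrow\vartheta_j$. If the $V_j$ stay in a bounded set, (\ref{summable}) gives
\begin{equation}
\tau_J\to\sum_{j\le i}w_j|K_j|.
\label{taulimit}
\end{equation}
Take $V_j=\{0,v\}$, and compare Lemma \ref{lem4} for such a set $J$ with Lemma \ref{lem4} for the single label $i$. We obtain
\[
\sum_{j\le i}w_j|\ell_j(v)|\ge\rho_i(Z_i)|\ell_i(v)|.
\]
So the forms $w_j\ell_j$, $j\le i$, have the same common kernel as the forms $\ell_j$, $j\le i$. By (A3), $\cC_i$ is bounded. By (\ref{summable}) and the Borel--Cantelli lemma, $E_j^\pm\ge w_j\|\ell_j\|$ for all but finitely many $j\le i$. Hence $\cC_i$ is a neighbourhood of $0$.

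Next we replace the independent orbit by the past of $\omega$ itself.

\begin{lemma}\label{lem5}
Consider the pairs of labels $(j,j')$ with $j\in J$, $-2L\le j'<j$ and $j'\equiv j\pmod2$. The probability that $Z_{j'}(\omega)\notin I_j$ for all these pairs tends to $\EE e^{-\tau_J}$. The probability that some $Z_{j'}(\omega)$ is within $\delta/L$ of an endpoint of its interval $I_j$ tends to zero as $L\to\infty$ and then $\delta\to0$.
\end{lemma}

\textit{Proof.} Put $n=\lceil\epsilon L\rceil$. By (\ref{recent}), we may discard the values $Z_{j'}$ at times later than $-2n$. The error vanishes as $L\to\infty$ and then $\epsilon\to0$. By Lemma \ref{lem1}(i), all remaining values are within $\kappa(\theta^{-n}\omega)e^{-\lambda n}$ of $\F_{-n}$-measurable approximations. This error is $o(1/L)$ in probability.

The endpoints of $I_j(\omega)$ and $I_j(\omega^{(n)})$ also differ by $o(1/L)$ in probability. For $Z_j$ this is Lemma \ref{lem2}. For $K_j$ it follows from Lusin's theorem, because both orbits have law $\PP$ and their distance in $\Omega$ tends to zero in probability.

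The intervals $I_j(\omega^{(n)})$ are independent of the approximate values. Their joint law is thus the one obtained from two independent orbits. For independent orbits, given the target orbit, the probability that a value is within $\delta/L$ of an endpoint has upper limit at most $4\delta\sum_{j\in J}\rho_j(Z_j)$. This follows from a union bound and Lebesgue differentiation. Bounded convergence now proves the second assertion and shows that errors of size $o(1/L)$ do not matter. Lemma \ref{lem4} with $s=1-2\epsilon$, followed by $\epsilon\to0$, proves the first. \eop

For $i\in\{-1,0,1\}$, define the rescaled set of states with the observed pattern:
\[
\cC_i^L=\{v\in\RR^u: z+v/L\in\mathbb B,\ O_i^L(\psi(z+v/L))=O_i^L(\omega)\}.
\]

\begin{lemma}\label{lem6}
For $i\in\{0,1\}$ and every cube $Q\subset\RR^u$, the pair $(|\cC_{i-1}^L\cap Q|,|\cC_i^L\cap Q|)$ converges in law to $(|\cC_{i-1}\cap Q|,|\cC_i\cap Q|)$.
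\end{lemma}

\textit{Proof.} The variables are bounded, so it is enough to prove convergence of joint moments. By Fubini's theorem, this reduces to
\begin{equation}
\PP(V\subset\cC_{i-1}^L,\ V'\subset\cC_i^L)\to\PP(V\subset\cC_{i-1},\ V'\subset\cC_i)
\label{fdd}
\end{equation}
for finite sets $V,V'$. Put $V_i=V'\cup\{0\}$, and $V_j=V\cup V'\cup\{0\}$ for $j<i$. By (\ref{cell}), the right side of (\ref{fdd}) is $\EE\exp(-\sum_{j\le i}w_j|K_j|)$. The event on the left says that no comparison with later label $j$ changes when $z$ moves to $z+v/L$ with $v\in V_j$.

First consider comparisons between times $-k$ and $-k-n$, where $k>m$ and $n\ge1$. Choose $\beta\in(0,1]$ with $\beta\log C_0<\alpha\lambda/2$. Outside an event whose probability tends to zero as $m\to\infty$, the following hold for all $k>m$: we have $\kappa(\theta^{-k}\omega)\le e^{\lambda\beta k/4}$, and all states and values at times $\le-k$ move by at most $\delta_k=e^{-\lambda k/2}/L$ along the segments from $z$ to $z+v/L$.

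If such a comparison changes, the two values are within $2\delta_k$. By (\ref{near}), the lags $\beta k\le n\le L$ contribute probability at most
\[
4e^{-\lambda k/4}+Ce^{-\lambda\beta k/2}.
\]
A change also forces $\omega_{-k-n}$ to be within $\delta_k$ of a tie set, by the intermediate value theorem. By (A2), the lags $n<\beta k$ contribute at most $kC_0^{\beta k}e^{-\alpha\lambda k/2}$. Both bounds are summable in $k$ and independent of $L$. So these comparisons can be ignored, with an error that vanishes as $m\to\infty$.

The other comparisons have their later label in $J=\{-2m,\dots,i\}$. Every value moves by at most $C\kappa/L$. By (\ref{recent}), we may ignore lags at most $\epsilon L$, both here and in the event of Lemma \ref{lem5}. At longer lags the earlier value moves by $o(1/L)$, while $Z_j$ moves by $\ell_j(v)/L+o(1/L)$. Apart from values near the endpoints, a comparison therefore changes for some $v\in V_j$ exactly when the earlier value lies in $I_j$. By both parts of Lemma \ref{lem5}, the probability of no change tends to $\EE e^{-\tau_J}$. Let $m\to\infty$ and use (\ref{taulimit}). \eop

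\begin{lemma}\label{lem7}
Put $a_i=\EE\log(|\cC_{i-1}|/|\cC_i|)$ for $i=0,1$. Then
\[
\liminf_{L\to\infty}H(O_i^L|O_{i-1}^L)\ge a_i,\qquad a_0+a_1=\Lambda.
\]
\end{lemma}

\textit{Proof.} Let $U$ be uniform on $Q=[-K,K]^u$ and independent of everything else. Given $\F_0$ and $\zeta=z+U/L$, the point $z$ has density proportional to $p$ on $\zeta+Q/L$. Hence
\[
H(O_i^L|O_{i-1}^L)\ge H(O_i^L|O_{i-1}^L,\F_0,\zeta)=\EE\log\frac{m_{i-1}}{m_i},
\]
where
\[
m_i=\int_{\cC_i^L\cap(U+Q)}\frac{p(z+v/L)}{p(z)}\,dv.
\]
Almost surely $z$ is a Lebesgue point of $p$ with $p(z)>0$, so $m_i-|\cC_i^L\cap(U+Q)|\to0$. The logarithm is nonnegative and the limiting volumes are positive. Lemma \ref{lem6} and Fatou's lemma give
\[
\liminf_{L\to\infty}H(O_i^L|O_{i-1}^L)\ge\EE\log\frac{|\cC_{i-1}\cap(U+Q)|}{|\cC_i\cap(U+Q)|}.
\]
As $K\to\infty$, the cube $U+Q$ contains $\cC_{i-1}$ with probability tending to one. A second use of Fatou's lemma proves the inequality.

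Extend $\theta$ so that it shifts the labels of the $E_j^\pm$ by two. Then $DT(\omega_0)$ maps $\cC_1$ onto $\cC_{-1}\circ\theta$. With $\Phi=\log|\cC_{-1}|$, measured by Riemannian volume, we get
\[
0\le\log\frac{|\cC_{-1}|}{|\cC_1|}=\log\mathrm{Jac}+\Phi-\Phi\circ\theta.
\]
By $(*)$, the mean of this expression is $\Lambda$. \eop

\begin{lemma}\label{lem8}
We have $\limsup_{L\to\infty}H(\pi_L,\sigma_L)/L\le\Lambda$ and $\lim_{L\to\infty}H(\pi_L)/L=h(\X)$.
\end{lemma}

\textit{Proof.} Fix $\epsilon>0$ and partition $\RR^d$ into cubes of side $\delta=e^{-\epsilon L}$. We count as in \cite{Ruelle}. For fixed $m$ and large $L$, the image under $T^m$ of the part of $M$ in the cube containing $x$ meets at most $C\prod_k\max(1,s_k(x))$ cubes. Here the $s_k(x)$ are the singular values of $DT^m(x)$, and $C$ does not depend on $m$. Choose $m$ so that
\[
\log C+\int\sum_k\log^+s_k\,d\mu\le m(\Lambda+\epsilon).
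\]
Let $\Xi$ list the cubes visited at times $-L,-L+m,-L+2m,\dots$ before time $0$. Then $H(\Xi)\le(\Lambda+(d+1)\epsilon)L+O(1)$, and $\Xi$ determines $\omega_{-L},\dots,\omega_{-1}$ to within $C_m\delta$.

We claim that $H(\pi_L,\sigma_L|\Xi)=o(L)$. Split the window into $K$ blocks of length at most $N=\lceil L/K\rceil$. Call a comparison \textit{undecided} if it is not constant over the orbits with the observed $\Xi$. By (A2), an undecided comparison of lag at most $N$ exists with probability at most $CL^2C_0^N\delta^\alpha$. Fix $K$ so large that this is exponentially small in $L$.

At longer lags, an undecided comparison involves two values within $C\delta$. Take $t=e^{\epsilon'L}$ with $0<\epsilon'<\min(\epsilon,\lambda/(2K))$. With probability tending to one, $\kappa\le t$ throughout the window. By (\ref{near}), an undecided comparison of lag greater than $N$ exists with probability at most
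\[
o(1)+CL(tL\delta+t^2e^{-\lambda N})=o(1).
\]

Each of $\pi_L$ and $\sigma_L$ is determined by the patterns of its blocks, together with a word in $\{1,\dots,K\}^L$ that assigns the ranks to the blocks. The block patterns take at most $(L!)^2$ values, and $\Xi$ determines them with exponentially small error probability. The two words take at most $K^{2L}$ values, and $\Xi$ determines them with error probability $o(1)$. Fano's inequality proves the claim. The first assertion follows by letting $\epsilon\to0$.

Let $\mathcal P$ be a finite partition of $M$ with boundaries of measure zero, and let $\mathcal P_L$ be the itinerary in the window. Then $H(\mathcal P_L|\Xi)=o(L)$, so
\[
H(\pi_L)+H(\mathcal P_L|\X)\le H(\pi_L,\mathcal P_L)\le H(\Xi)+o(L).
\]
The Abramov--Rokhlin formula states that the supremum over $\mathcal P$ of $\lim H(\mathcal P_L|\X)/L$ is $h_\mu(T)-h(\X)$. Since $h_\mu(T)=\Lambda$, we get $\limsup H(\pi_L)/L\le h(\X)$.

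The reverse inequality is the counting argument of \cite{HNdual}; see also \cite{KS}. A quantization of $X_{-L},\dots,X_{-1}$ by $k$ intervals is determined by $\pi_L$ and the $k$ occupation numbers. Its entropy is therefore at most $H(\pi_L)+k\log(L+1)$. \eop

The last lemma allows us to pass from averages to increments. It controls the rare events on which the new rank could carry entropy of order $\log L$.

\begin{lemma}\label{lem9}
If $N\le L$, $L\to\infty$ and $N/L\to1$, then $H(R_L|\pi_L,R_N)\to0$. The same holds for $\Y$.
\end{lemma}

\textit{Proof.} The pair $(\pi_L,R_N)$ identifies the gap of $\{X_{-N},\dots,X_{-1}\}$ that contains $X_0$. It also tells which of $X_{-L},\dots,X_{-N-1}$ lie in this gap. Let $D^-$ and $D^+$ count those that lie below and above $X_0$. To determine $R_L$, it remains to give $D=\min(D^-,D^+)$ and the bit $1\{D^->D^+\}$.

By Lemma \ref{lem5} with $J=\{0\}$, the probability that the gap contains $X_0+[0,K/N]$ tends to $\EE e^{-K\rho_0(X_0)}$. The same holds on the other side, so $N$ times the length of the gap is tight. Since $L-N=o(N)$, (\ref{near}) gives $\PP(D^-+D^+>0)\to0$. In particular, the entropy of the bit tends to zero.

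Suppose that $D\circ\theta^n\ge k$ and $D\circ\theta^{n'}\ge k$, with $1\le n<n'\le N$. The value $X_n$ lies outside the open gap of $X_{n'}$. So at least $k$ of the values $X_{1-L},\dots,X_N$ lie between $X_n$ and $X_{n'}$. There are thus at most $1+(N+L)/k$ such times in $[1,N]$. Stationarity and $D\le L$ give $\PP(D\ge k)\le5/k$ when $L\le2N$.

Consequently $\log(1+D)$ is uniformly integrable, and its mean tends to zero. For every $s>1$, Gibbs' inequality gives
\[
H(D)\le s\,\EE\log(1+D)+\log\sum_{k\ge1}k^{-s}.
\]
Let $L\to\infty$ and then $s\to\infty$. \eop

\textit{Proof of Theorem \ref{thm1}.} Put
\[
h_L=H(\pi_{L+1},\sigma_{L+1})-H(\pi_L,\sigma_L)=H(O_0^L|O_{-1}^L)+H(O_1^L|O_0^L).
\]
By Lemma \ref{lem7}, $\liminf h_L\ge\Lambda$. By Lemma \ref{lem8}, the Ces\`aro means of $h_L$ therefore tend to $\Lambda$. If $N\le L$ and $N/L\to1$, Lemma \ref{lem9} gives
\[
h_L\le H(O_1^N|O_{-1}^L)+o(1)\le h_N+o(1).
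\]
A sequence with this one-sided property converges to its Ces\`aro limit. Indeed, compare $h_L$ with its averages over $[(1-\epsilon)L,L]$ and $[L,(1+\epsilon)L]$, and let $\epsilon\to0$. Thus $h_L\to\Lambda=a_0+a_1$. Both inequalities in Lemma \ref{lem7} must then be limits, and $h^*(\X|\Y)=a_0$.

The same argument for $H(R_L|\pi_L)=H(\pi_{L+1})-H(\pi_L)$ shows that this sequence tends to $h^*(\X)=h(\X)$. Hence $t_L^*\to h(\X)-a_0$. Also, by Lemma \ref{lem9},
\[
0\le t_L^*-t_L^{**}\le H(R_L|\pi_L,R_{L-1})\to0.
\]
This proves (\ref{main}).

If the forms of $\X$ span, the pair $(f,f)$ is nondegenerate. The limit $h_L\to\Lambda$ for this pair gives $h(\X)=\Lambda$. So $t^*(\X|\Y)=\Lambda-a_0=a_1$, which is (\ref{main2}).

If $u=1$, the forms of $\X$ span by (A1). Given $\omega$, the distances from $0$ to the two ends of $\cC_i$ are independent exponential variables of rate $W_i=\sum_{j\le i}w_j\|\ell_j\|$. So the conditional mean of $\log(|\cC_0|/|\cC_1|)$ is $\log(W_1/W_0)$. This proves (\ref{main3}). \eop

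\textit{Proof of Proposition \ref{pro1}.} We use polynomial perturbations as in \cite{SYC}. Choose the coefficients uniformly in a large cube, and let $f$ be the perturbed function. For a unit vector $v\in E^u(\omega)$, the variable $df(v)$ has a bounded density, uniformly in $\omega$, because of the linear coefficients. Fubini's theorem gives (A1).

In the same way, $|f(T^nx)-f(x)|\le\delta$ has probability at most $C\delta/|T^nx-x|$. By (\ref{returns}), the mean of $\mu\{|f\circ T^n-f|\le\delta\}$ is at most $C_1^n\delta^{a/2}+C\delta^{1/2}$. Take $C_1\ge1$ and $0<\alpha<\min(a,1)/2$. Multiply by $(2C_1)^{-n}\delta^{-\alpha}$ and sum over $n$ and over dyadic $\delta\le1$. The sum is finite. Hence almost every $f$ satisfies
\[
\mu\{|f\circ T^n-f|\le\delta\}\le C_f(2C_1)^n\delta^\alpha.
\]
The Lipschitz constant of $f\circ T^n-f$ grows at most exponentially, so (A2) follows. The same arguments apply to $g$.

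Almost surely the points $\omega_0,\dots,\omega_{1-u}$ are distinct. Polynomials of degree at most $2u$ can have any prescribed gradients at $u$ distinct points. So $\det(\ell_0,\ell_{-2},\dots,\ell_{2-2u})$ is a nonzero polynomial in the coefficients. Fubini's theorem gives (A3).

A $C^2$ expanding map of a connected manifold has an exact invariant measure with a density bounded above and below \cite{KrS}. Contraction of the inverse branches shows that, for small $\delta$, a point with $|T^nx-x|\le\delta$ is within $C\delta$ of one of the at most $C^n$ fixed points of $T^n$. This gives (\ref{returns}).

The two classes of attractors satisfy (D) and have Young towers with exponential tails \cite{Young,BY}. For the H\'enon map we extend the restriction to a large disc to a diffeomorphism of the sphere. For such towers, Lemma 4.1 of \cite{CC} gives $a,b>0$ such that the set of $x$ with $|T^nx-x|<\delta$ for some $1\le n\le b\log(1/\delta)$ has measure at most $C\delta^a$. For larger $n$, (\ref{returns}) is trivial once $C_1\ge e^{a/b}$. \eop

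\section{\label{sec4}On the relationship with the direction of coupling}
Let $M=M_1\times M_2$ be connected, with both factors of positive dimension. Consider a $C^2$ map
\[
T(x,y)=(F(x,y),G(y))
\]
that is expanding in some Riemannian metric, with its absolutely continuous invariant measure. The variable $y$ is the \textit{driver} and $x$ is the \textit{response}. Let $h_G>0$ be the entropy of $G$ for the projected measure. We take $f=f(x)$ and $g=g(y)$, so $t^*(\X|\Y)$ is the rate along the coupling and $t^*(\Y|\X)$ is the rate against it. We assume:
\begin{itemize}
\item[(B)] Conditions (A1) and (A2) hold. Almost surely, the forms $\ell_0,\ell_{-2},\dots$ span the cotangent space of $M$, and the forms $\ell_1,\ell_{-1},\dots$ span that of $M_2$.
\end{itemize}
In particular, the coupling is visible in the response signal.

\begin{theorem}\label{thm2}
For expanding driver--response systems as above, the following hold.
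\begin{itemize}
\item[(i)] Under (B), both $t^*(\X|\Y)$ and $t^*(\Y|\X)$ are strictly positive, and their sum is at most $h_G$.
\item[(ii)] Fix $G,f,g$. Suppose that $F_c\to F_0$ in $C^2$ as $c\to0$, where $F_0$ is an expanding map of $M_1$ that does not depend on $y$. If (B) holds for $c\ne0$, then
\[
t^*(\X|\Y)\to h_G,\qquad t^*(\Y|\X)\to0\qquad(c\to0,\ c\ne0).
\]
\item[(iii)] On $(\RR/2\pi\mathbb Z)^2$, let
\[
T_c(x,y)=(2x+c\sin y,\ 2y),\qquad f=\cos x,\qquad g=\cos y.
\]
Then (B) holds for every $c\ne0$, and
\[
\bigl(t^*(\X|\Y),\,t^*(\Y|\X)\bigr)\to
\begin{cases}(\log2,\ 0)&\text{as }c\to0,\ c\ne0,\\(0,\ \log2)&\text{as }c\to\infty.\end{cases}
\]
\end{itemize}
\end{theorem}

At $c=0$ the signals are independent and both rates vanish, so the rate is discontinuous there. In (iii) we have $Y_{n+1}=2Y_n^2-1$. The ordinary transfer entropy from $\X$ to $\Y$ is therefore zero for every $c$ and every history length.

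\medskip
\textit{Proof.} The matrices $\partial_xF$ and $DG$ are invertible, and $df$ and $dg$ are nonzero almost everywhere. So each pair $(X_k,Y_n)$ has a joint density. Coincidences between labels of different parity thus have conditional probability zero, and each signal has the same weights $w_j$ as it would have alone.

Let $\cA_n$ be the cell in the tangent space of $M$ defined by the constraints of $X_k$, $k\le n$. Let $\cD_n$ be the cell in the tangent space of $M_2$ defined by those of $Y_k$, $k\le n$. Put
\[
\cC(n,n')=\{(v_x,v_y)\in\cA_n:v_y\in\cD_{n'}\}.
\]
Apply Theorem \ref{thm1} and Lemma \ref{lem7} to the pairs $(f,g)$, $(g,f)$ and $(f,f)$ for $T$, and to $(g,g)$ for $G$. All these cells are bounded neighbourhoods of $0$, we have $h(\X)=\Lambda$ and $h(\Y)=h_G$, and
\begin{gather}
\EE\log\frac{|\cC(-1,-1)|}{|\cC(0,0)|}=\EE\log\frac{|\cA_{-1}|}{|\cA_0|}=\Lambda,\qquad \EE\log\frac{|\cD_{-1}|}{|\cD_0|}=h_G,\label{sums}\\
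t^*(\X|\Y)=\EE\log\frac{|\cC(0,-1)|}{|\cC(0,0)|},\qquad t^*(\Y|\X)=h_G-\EE\log\frac{|\cC(-1,-1)|}{|\cC(-1,0)|}.\label{both}
\end{gather}

(i) Subadditivity of entropy for the two new ranks gives $\Lambda\le h^*(\X|\Y)+h^*(\Y|\X)$. This is the bound on the sum. Since $h_G>0$, we have $w_1\ell_1\ne0$ with positive probability. A small $E_1^+$ then cuts $\cC(0,-1)$, so $t^*(\X|\Y)>0$.

By (\ref{sums}) and (\ref{both}), $t^*(\Y|\X)=\EE\log\Delta$, where
\[
\Delta=\frac{|\cC(-1,0)|}{|\cC(-1,-1)|}\cdot\frac{|\cD_{-1}|}{|\cD_0|}.
\]
We show that $\EE(1/\Delta)\le1$. Given $\omega$, the law of the Poisson hyperplanes is invariant under translations. Let $\cC^v$ and $\Delta(v)$ be $\cC(-1,-1)$ and $\Delta$ computed with $v$ in place of the origin, and put
\[
m(v,v')=\frac{1\{v'\in\cC^v\}}{\Delta(v)\,|\cC^v|}.
\]
Then $m(0,v)$ and $m(-v,0)$ have the same conditional mean. Integration over $v$ gives
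\[
\EE\frac1\Delta=\EE\,\frac1{|\cC^0|}\int_{\cC^0}\frac{dv}{\Delta(v)}=\EE\sum_{\cD'}\frac{|\cD'|}{|\cD_{-1}|}\le1.
\]
Here $\cD'$ runs over those pieces of $\cD_{-1}$, cut by the hyperplanes of $Y_0$, that meet the projection of $\cC^0$.

With positive probability $|\cD_0|<|\cD_{-1}|$. Given $\omega$ and the driver cells, $\cA_{-1}$ is arbitrarily small with positive probability, since finitely many of its forms already span. If its projection lies in $\cD_0$, then $\Delta=|\cD_{-1}|/|\cD_0|$. Thus $\PP(\Delta>1)>0$. Since $\log\Delta\ge1-1/\Delta$, with equality only at $\Delta=1$, we get $t^*(\Y|\X)>0$.

(ii) Write $\ell_{-2k}(v)=\ell_{-2k}(v_x,0)+b_k(v_y)$ for $k\ge0$. The inverse derivative is block triangular. Its diagonal blocks contract uniformly in adapted metrics, and its off-diagonal block tends to zero with $c$. Hence $\|b_k\|\le\epsilon_ce^{-\lambda k}$, where $\epsilon_c\to0$ and $\lambda>0$ can be chosen independent of $c$.

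The usual distortion estimate bounds the invariant densities above and below, uniformly for small $c$. The argument for Lemma \ref{lem1}(iii), in finitely many charts of $M$, gives $\mathrm{vol}\{f\in A,\ \|df\|\ge1/t\}\le Ct^3|A|$. Taking $A=\{\rho_0>t^4\}$, we obtain, uniformly in $c$ and $k$,
\[
\PP(w_{-2k}>t^4)\le C/t+C\,\mathrm{vol}\{\|df\|<1/t\}.
\]
By (A1), the sum of these bounds over $t=Ke^{\lambda k/8}$, $k\ge0$, tends to zero as $K\to\infty$. So $\sup_kw_{-2k}e^{-\lambda k/2}$ is tight, uniformly in $c$. Also, $\inf_ke^{\lambda k/2}E_{-2k}^\pm>0$ almost surely, and the law of the driver cells does not depend on $c$. Therefore, for each $\epsilon\in(0,1)$, with probability tending to one,
\[
|w_{-2k}b_k(v_y)|\le\epsilon\min(E_{-2k}^-,E_{-2k}^+)\qquad\text{for all }k\ge0\text{ and }v_y\in\cD_{-1}.
\]
On this event, each slice of $\cA_0$ at a fixed $v_y\in\cD_{-1}$ lies between the dilations by $1-\epsilon$ and $1+\epsilon$ of the slice at $v_y=0$. Hence
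\[
\frac{|\cC(0,-1)|}{|\cC(0,0)|}\ge\Bigl(\frac{1-\epsilon}{1+\epsilon}\Bigr)^{\dim M_1}\frac{|\cD_{-1}|}{|\cD_0|}.
\]
The left side is always at least one. By (\ref{sums}) and (\ref{both}), $\liminf_{c\to0}t^*(\X|\Y)\ge h_G$. Part (i) now gives both limits.

(iii) The map $T_c$ preserves Lebesgue measure, and $h_G=\log2$. Along an orbit $(x_n,y_n)$,
\begin{equation}
dy_{-k}=2^{-k}v_y,\qquad dx_{-k}=2^{-k}\Bigl(v_x-\frac{c\,v_y}2\sum_{l=1}^k\cos y_{-l}\Bigr).
\label{forms}
\end{equation}
So $T_c$ is expanding, and the spanning conditions hold for $c\ne0$. Condition (A1) holds because $\log|\sin|$ is integrable. For $n\ge1$ we have $x_n=2^nx_0+c\phi_n(y_0)$, where
\[
\phi_n(y)=\sum_{k=0}^{n-1}2^{n-1-k}\sin(2^ky).
\]
The tie set of $f$ is given by $(2^n\pm1)x+c\phi_n(y)\equiv0\pmod{2\pi}$. These two functions are uniformly distributed modulo $2\pi$, and their Lipschitz constants are at most $C^n$. This gives (A2) for $f$, and $g$ is treated in the same way. Thus (B) holds, and (ii) gives the limit as $c\to0$.

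Let $c\ne0$. Prescribing $X_0$ and $X_n$, $n\ne0$, confines $\phi_{|n|}(y_{\min(0,n)})$ to a countable set. The function $\phi_{|n|}$ is a nonconstant trigonometric polynomial, and the driver coordinates have no atoms given $X_0$. So $X_n$ has no atoms given $X_0$. It follows that $\vartheta_j=1$ for even $j$, and $w_{-2k}\ell_{-2k}=\pm dx_{-k}/\pi$. The signs can be absorbed by exchanging $E_{-2k}^+$ and $E_{-2k}^-$.

Use the coordinates $(v_x,cv_y)$. By (\ref{forms}), we can realize the cells for all $c$ on one probability space, so that $\cA_n$ does not depend on $c$ and the driver cells become $c\cD_n$. Almost surely, for large $c$, we then have $\cC(-1,0)=\cA_{-1}$ and $\cC(0,0)=\cA_0$. Fatou's lemma and (\ref{sums}) give
\[
\liminf_{c\to\infty}\EE\log\frac{|\cC(-1,0)|}{|\cC(0,0)|}\ge\Lambda,
\qquad\text{and hence}\qquad
\EE\log\frac{|\cC(-1,-1)|}{|\cC(-1,0)|}\to0.
\]
By (\ref{both}), $t^*(\Y|\X)\to\log2$. By (i), $t^*(\X|\Y)\to0$. \eop

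\section{\label{sec5}Concluding Remarks}
For nondegenerate observables of systems of type (D) or (E), we have shown that the symbolic transfer entropy rate exists and have expressed it through the derivatives and the conditional laws of the observables. The formula also explains why the equality of \cite{HN} fails here. On a finite alphabet, a long pattern typically recovers the values exactly. In a chaotic system, it leaves an uncertainty of order $1/L$ in the unstable directions, and this is the scale on which the next rank is decided. A second signal that reduces this uncertainty contributes to the rate even if it has no influence on the first. A strongly coupled response can resolve the driver better than the driver's own ranks do, which produces the reversal in Theorem \ref{thm2}(iii).

The results concern exact pattern distributions, with $L\to\infty$ taken before any limit in the coupling. They give no error bound for the short patterns used on data. Zero Lyapunov exponents, and hence sampled flows, are not covered. Beyond ergodicity, the proof of Theorem \ref{thm1} uses mixing and the absence of zero exponents only in Lemma \ref{lem2}, so that lemma is the step to be supplied for flows.

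\end{document}
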